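# Size-independent convergence of a Lipschitz-truncated incomplete Hessian Newton method and nearly linear time minimization of stable molecular structures

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper proves that a molecular potential energy with all of its Coulomb interactions can be minimized locally at a rate that does not depend on the number $N$ of atoms. The atoms must fill a cube up to bounded distortion, the net charge of every set of atoms must be bounded by a multiple of its surface, and the minimum point must be uniformly stable in the discrete $H^1$ norm. No periodicity is assumed. The initial guess may be wrong at every atom, by an amount that is small but independent of $N$. The proof bounds the second and third derivatives of the Coulomb energy uniformly in $N$. It also modifies the truncated incomplete Hessian Newton method so that its iterates stay in a maximum-norm neighborhood, which Newton's method can leave in one step. With fast summation and a fast Laplacian solver, accuracy $\epsilon$ is reached with high probability in $O(N\,\mathrm{polylog}(N/\epsilon))$ arithmetic operations.

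**Keywords** Incomplete Hessian Newton method · Molecular potential minimization · Coulomb interaction · Lipschitz truncation · Linear scaling

## 1 Introduction

The truncated incomplete Hessian Newton method (T-IHN) [20] searches for a local minimum point $x^*$ of a function $f$ whose Hessian $H(x)$ is dense. It combines the exact gradient $g(x)$ with an approximate Newton step in which a sparse matrix $M$ stands for $H$. Xie and Zarrouk [21] analyzed it and applied it to a protein, choosing the pattern of $M$ by a distance cutoff. They proved an eventual Q-linear rate under three main hypotheses: the iterates converge, $M^{-1}H$ is close enough to the identity at $x^*$, and the inner loop may take as many steps as there are unknowns. Their analysis concerns one fixed function. It leaves open how the rate and the region of convergence depend on the number $N$ of atoms, which decides whether such a method can scale.

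There are two difficulties. First, the Coulomb entries of $H$ decay like the inverse cube of the distance, which is not summable in three dimensions, while the elastic modes of a large body have eigenvalues of order $N^{-2/3}$. Distant entries therefore cannot be neglected on grounds of size.

Second, a realistic initial guess, such as an experimental structure, is slightly wrong at every atom. Its Euclidean distance from $x^*$ grows like $\sqrt N$, so a useful region of convergence must be measured in a maximum norm. Newton steps, however, are controlled only in the mean square.

In this paper we overcome both difficulties for compact systems whose charges obey an area law, that is, the net charge of any set of atoms is at most proportional to its surface. Let $L$ be the Laplacian of the cutoff graph, and call $x^*$ stable with constant $\gamma$ if $H(x^*)\succeq\gamma L$. Suppose that the relative position of every two neighboring atoms in the initial guess is correct to within $c\gamma$, where $c$ does not depend on $N$. Theorem 3 shows that a modified T-IHN method, called LT-IHN, then has the following properties.

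- With a multiple of $L$ as $M$, it reduces the error by a factor $\epsilon$ in $O(\gamma^{-1}\log(1/\epsilon))$ gradient evaluations.
- With $M=H(x_0)$, it halves the error at each iteration, using one gradient and $O(\gamma^{-1/2}\log(2/\gamma))$ Hessian-vector products.
- For fixed $\gamma$, a randomized implementation reaches accuracy $\epsilon$ in $O(N\,\mathrm{polylog}(N/\epsilon))$ operations.

Freely rotating molecules are covered by Corollary 1.

Size-independent iteration counts have been observed numerically with elastic and Laplacian preconditioners [8, 13, 15], and our matrix $L$ is the simplest preconditioner of [15]. Hessians of local potentials can now be formed in linear time [19], but this does not bound the number of iterations. The stability condition comes from the analysis of crystals with rapidly decaying interactions [14]. The mesh-independence principle for Newton's method [2] needs an inverse Hessian bound in the norm that defines the neighborhood, and this fails here (Proposition 1). We know of no earlier proof of linear scaling for molecular energy minimization with Coulomb forces.

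Our tools have the following origins. Lipschitz truncation is due to Acerbi and Fusco [1]. The form of the estimate that we need is modeled on [6, Proposition A.1], and a finite element version serves as a proof device in [5]. Here it is a step of the algorithm. Discarding violators of a Lipschitz condition by a matching is an idea used in [9]. The link between derivatives of the Coulomb energy and Calderón commutators is known in mean-field theory [16], where the displacement is Lipschitz and the electric field is square integrable. We need the opposite case, with bounded polarization and square integrable strain, and obtain it from the commutator theorem of [4, 17].

Section 2 defines LT-IHN, and Sect. 3 gives its general convergence analysis. Section 4 proves the Coulomb estimates and the main theorem. Section 5 lists the limits of the result.

## 2 The LT-IHN method

Write $x=(X_1,\dots,X_N)$ with $X_i\in R^3$. Let $x_0=(X_1^0,\dots,X_N^0)$ be the initial guess, and set $r_{ij}=\|X_i^0-X_j^0\|$. As in [21], a pattern is computed once from $x_0$ and a cutoff radius $\tau$:

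$$P=\{\{i,j\}\mid 0<r_{ij}\le\tau\}.$$

We regard $P$ as a graph, denote its graph distance by $d(i,j)$, and orient its edges arbitrarily. Let $Du$ be the vector of the differences $u_i-u_j$ along the edges. Set $L=D^TD$ and

$$|u|_2=\|Du\|,\qquad |u|_\infty=\|Du\|_\infty, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the largest modulus of a scalar entry.

The function $f$ is assumed invariant under translations. Configurations that differ by a translation are identified, and matrices are inverted on the complement of the translations. We write $\|u\|_M^2=u^TMu$, and $A\preceq B$ means that $B-A$ is positive semidefinite. For $\lambda\ge0$, the map $s_\lambda$ replaces each scalar entry $z$ by $\operatorname{sign}(z)\max\{|z|-\lambda,0\}$.

The method uses a level $\lambda>0$, a number $\rho\in[0,1)$, and a fixed symmetric matrix $M$ with

$$\mu L\preceq M\preceq\Gamma L,\qquad \mu>0. \tag{2}$$

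It also uses the constants $C_1$ and $C_0$ of Lemmas 1 and 2. Set

$$\Lambda=\frac{C_0^2\Gamma}{1-\rho},\qquad \kappa=\frac{\Gamma+\Lambda}{\mu},\qquad IT=\Big\lceil 2\sqrt\kappa\,\log\frac{23\kappa}{1-\rho}\Big\rceil. \tag{3}$$

**Algorithm 1** (The $k$th LT-IHN iteration)

1. [MODEL] Evaluate $g_k=g(x_k)$ and define
$$\varphi_k(y)=g_k^T(y-x_k)+\tfrac12\|y-x_k\|_M^2+\tfrac\Lambda2\|s_\lambda(D(y-x_0))\|^2. \tag{4}$$
2. [INNER ITERATION] Set $y^{(0)}=v^{(0)}=x_k$. For $j=0,\dots,IT-1$, compute
$$y^{(j+1)}=v^{(j)}-\frac{L^{-1}\nabla\varphi_k(v^{(j)})}{\Gamma+\Lambda},\qquad v^{(j+1)}=y^{(j+1)}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,(y^{(j+1)}-y^{(j)}).$$
Set $y_k=y^{(IT)}$.
3. [LIPSCHITZ TRUNCATION] Set $x_{k+1}=x_0+T_\lambda(y_k-x_0)$, applying Algorithm 2 to each of the three coordinates.

Without the last term of (4) and without Step 3, this is an incomplete Hessian Newton iteration with steplength one. Step 2 is Nesterov's method preconditioned by $L$.

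**Algorithm 2** (Lipschitz truncation $T_\lambda u$ of $u\in R^N$)

1. [DELETION] For $l=0,1,\dots,\lceil\log_2\max r_{ij}\rceil$, visit each half-open cube of side $2^{l+1}$ that has its corners in $2^lZ^3$ and contains some $X_i^0$. While the largest and smallest values of $u$ on its undeleted atoms differ by more than $12C_1\lambda2^l$, delete two atoms that carry these values.
2. [REFILLING] Set
$$(T_\lambda u)_i=\min_j\{u_j+24C_1\tau\lambda\,d(i,j)\},$$
where $j$ runs over the undeleted atoms. If there are none, set $T_\lambda u=0$.

## 3 LT-IHN convergence analysis

Let $B_i$ be the open ball of radius $1/4$ about $X_i^0$.

**Assumption 1** (Shape) There is a constant $c_0\ge1$ with $\tau\ge4c_0$ such that the following hold.

1. $r_{ij}\ge1$ for $i\ne j$.
2. The balls $B_i$ lie in a set $\Omega=\Phi(Q)$, where $Q$ is a closed cube of side $\ell$ and $\Phi$ is a $c_0$-bi-Lipschitz homeomorphism of $R^3$.
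3. Every point of $\Omega$ is within distance $c_0$ of some $X_i^0$.

The first condition fixes the unit of length. The others allow, for example, any densely filled convex body of bounded aspect ratio. The graph $P$ is then connected and has bounded degree, and $N$ is comparable to $\ell^3$. In this section, constants depend only on $c_0$ and $\tau$ unless stated otherwise.

**Lemma 1** *Under Assumption 1, each $u\in R^N$ has a Lipschitz extension $U$ on $R^3$ with $U=u_i$ on $B_i$. For every $\lambda\ge0$, with $s=s_\lambda(Du)$, the following hold.*

*(a) $\|\nabla U\|\le C\lambda+S$ almost everywhere, where $S\ge0$ satisfies $\|S\|_{L^2(\mathcal O)}\le C(b)\|s\|$ for every ball $\mathcal O$ of radius $b\ell$.*

*(b) There is a nonnegative vector $G\in R^N$ with $\|G\|\le C\|s\|$ and*

$$|u_i-u_j|\le C_1r_{ij}(\lambda+G_i+G_j)\quad\text{for all }i,j. \tag{5}$$

*Proof* Define

$$\tilde\theta_i(y)=\max\{0,2c_0-\|y-X_i^0\|\}\,\min\Big\{1,\ 4\min_{j\ne i}\operatorname{dist}(y,B_j)\Big\}.$$

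These functions are uniformly Lipschitz and have bounded overlap, and $\tilde\theta_i$ vanishes on $B_j$ for $j\ne i$. If $X_i^0$ is nearest to $y\in\Omega$, all other atoms are at distance at least $1/2$ from $y$, so $\tilde\theta_i(y)\ge c_0$. Hence $\theta_i=\tilde\theta_i/\sum_j\tilde\theta_j$ is a Lipschitz partition of unity on $\Omega$, and $U=\sum_iu_i\theta_i$ equals $u_i$ on $B_i$.

Since $\sum_i\nabla\theta_i=0$, we have $\|\nabla U(y)\|\le C\max|u_i-u_j|$, where the maximum is over atoms within $2c_0$ of $y$. Any two such atoms form an edge $e$ of $P$, and $|u_i-u_j|\le\lambda+|s_e|$. This gives (a) on $\Omega$.

Extend $U\circ\Phi$ from $Q$ to $R^3$ by repeated even reflection in the faces, and compose with $\Phi^{-1}$. A ball of radius $b\ell$ meets the images of at most $C(b)$ reflected cubes, so (a) follows.

For (b) we use the standard inequality (see [12])

$$|U(y)-U(z)|\le C\|y-z\|\big(\mathcal M(\|\nabla U\|)(y)+\mathcal M(\|\nabla U\|)(z)\big),$$

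where the Hardy–Littlewood maximal function $\mathcal M$ may be restricted to radii at most $2\|y-z\|$. For $y,z\in\Omega$, all the balls involved lie in one ball $\mathcal O$ of radius $C\ell$. Let $G_i$ be the mean of $\mathcal M(S1_{\mathcal O})$ over $B_i$. Averaging over $y\in B_i$ and $z\in B_j$ gives (5). The $L^2$ maximal theorem gives the bound on $\|G\|$. □

The choices $\lambda=0$ and $\lambda=|u|_\infty$ show that

$$\|\nabla U\|_{L^2(\mathcal O)}\le C(b)|u|_2,\qquad \|\nabla U\|_{L^\infty(R^3)}\le C|u|_\infty. \tag{6}$$

Vector-valued data are extended one coordinate at a time.

**Lemma 2** *Under Assumption 1, Algorithm 2 takes $O(N\log^2N)$ operations, and there is a constant $C_0\ge1$ such that*

$$|T_\lambda u|_\infty\le C_0\lambda,\qquad |u-T_\lambda u|_2\le C_0\|s_\lambda(Du)\|. \tag{7}$$

*Proof* Let $i$ and $j$ be distinct undeleted atoms, and take the least $l\ge0$ with $r_{ij}\le2^l$. They share a cube of that level, so

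$$|u_i-u_j|\le12C_1\lambda2^l\le24C_1\lambda r_{ij}\le24C_1\tau\lambda\,d(i,j).$$

Thus $T_\lambda u=u$ on the undeleted atoms. Step 2 also gives $|T_\lambda u|_\infty\le24C_1\tau\lambda$.

A pair deleted at level $l$ has $r_{ij}<4\cdot2^l$, and hence $|u_i-u_j|>3C_1\lambda r_{ij}$. By (5), $G_i>\lambda$ or $G_j>\lambda$. The deleted pairs are disjoint, so the number $m$ of deleted atoms satisfies

$$m\lambda^2\le2\|G\|^2\le C\|s\|^2,\qquad s=s_\lambda(Du).$$

The vector $D(u-T_\lambda u)$ vanishes except on the at most $Cm$ edges that meet a deleted atom. On such an edge $e$, its modulus is at most $|s_e|+C\lambda$. Therefore $|u-T_\lambda u|_2\le\|s\|+C\lambda\sqrt m\le C\|s\|$.

There are $O(\log N)$ levels, and each atom lies in eight cubes per level. Step 1 is carried out by sorting, and Step 2 is one run of Dijkstra's algorithm. □

We can now prove convergence from a maximum-norm neighborhood. Set

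$$\mathcal K=\{x\mid |x-x_0|_\infty\le C_0\lambda\},\qquad e_k=x_k-x^*.$$

**Theorem 1** (Q-Linear Rate from a Maximum-Norm Neighborhood) *Let Assumption 1 and (2) hold, and let $f$ be twice continuously differentiable on $\mathcal K$ with*

$$(1-\rho)M\preceq H(x)\preceq(1+\rho)M\quad\text{for all }x\in\mathcal K. \tag{8}$$

*Suppose that $g(x^*)=0$ and $|x^*-x_0|_\infty\le\lambda$. Then all iterates lie in $\mathcal K$. Whatever vector $y_k$ is passed to Step 3,*

$$\|e_{k+1}\|_M\le\sqrt{2-\rho}\,\big(\rho\|e_k\|_M+\|\nabla\varphi_k(y_k)\|_{M^{-1}}\big). \tag{9}$$

*For the vector $y_k$ of Step 2 and every $k\ge0$,*

$$\|e_{k+1}\|_M\le\sqrt{2-\rho}\;\frac{1+7\rho}{8}\,\|e_k\|_M\le\Big(1-\frac38(1-\rho)\Big)\|e_k\|_M. \tag{10}$$

*Proof* The iterates lie in $\mathcal K$ by (7). Since $\mathcal K$ is convex, $g_k=\bar He_k$, where $\bar H=\int_0^1H(x^*+te_k)\,dt$ satisfies (8).

Fix any $y$ and put $s=s_\lambda(D(y-x_0))$. Differentiating (4) gives

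$$M(y-x^*)+\Lambda D^Ts=(M-\bar H)e_k+\nabla\varphi_k(y).$$

Every entry of $D(x^*-x_0)$ lies in $[-\lambda,\lambda]$, so $s^TD(y-x^*)\ge\|s\|^2$. Multiply the identity by $(y-x^*)^T$, and write $a=\|y-x^*\|_M$ and $b=\sqrt\Lambda\|s\|$. We get

$$a^2+b^2\le a\big(\rho\|e_k\|_M+\|\nabla\varphi_k(y)\|_{M^{-1}}\big),$$

and hence

$$\sqrt{a^2+b^2}\le\rho\|e_k\|_M+\|\nabla\varphi_k(y)\|_{M^{-1}}. \tag{11}$$

Now take $y=y_k$. By (2), (3) and (7),

$$\|e_{k+1}\|_M\le a+\sqrt\Gamma\,C_0\|s\|=a+\sqrt{1-\rho}\;b\le\sqrt{2-\rho}\,\sqrt{a^2+b^2}.$$

Together with (11), this proves (9).

The function $\varphi_k$ is defined everywhere. In the norm $|\cdot|_2$ it is $\mu$-strongly convex, and its gradient is Lipschitz with constant $\beta=\Gamma+\Lambda$. Its minimizer $\bar y$ satisfies $\|\bar y-x^*\|_M\le\|e_k\|_M$ by (11), so $|x_k-\bar y|_2^2\le4\|e_k\|_M^2/\mu$. The convergence bound for Nesterov's method [3, Theorem 3.18] gives

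$$\varphi_k(y_k)-\varphi_k(\bar y)\le\beta\,|x_k-\bar y|_2^2\,\exp(-IT/\sqrt\kappa).$$

Consequently, by (3),

$$\|\nabla\varphi_k(y_k)\|_{M^{-1}}^2\le\frac{2\beta}{\mu}\big(\varphi_k(y_k)-\varphi_k(\bar y)\big)\le8\kappa^2\exp(-IT/\sqrt\kappa)\|e_k\|_M^2\le\frac{(1-\rho)^2}{64}\|e_k\|_M^2.$$

Substitution in (9) gives the first inequality of (10). The second follows from $\sqrt{2-\rho}\le1+(1-\rho)/2$. □

*Remark 1* Theorem 1 requires nothing of $f$ outside $\mathcal K$, where atoms may collide. Only the convex model (4) is evaluated there. The length of the inner loop is independent of the dimension.

## 4 Application in molecular potential energy minimization

We consider the energy

$$f(x)=\sum_iV_i(x)+\sum_{i<j}\Big(\frac{B_{ij}}{\|X_i-X_j\|^{12}}-\frac{A_{ij}}{\|X_i-X_j\|^6}\Big)+\sum_{i<j}\frac{q_iq_j}{\|X_i-X_j\|}+\frac\omega2\|J(x-x_0)\|^2. \tag{12}$$

The local terms $V_i$ contain the bond, angle and torsion potentials, as well as the corrections for excluded pairs. The third sum is denoted by $f_C$. The last term, with $\omega\in\{0,1\}$, is an optional restraint on the overall orientation:

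$$Ju=N^{-1/2}\sum_{\{i,j\}\in P}(X_i^0-X_j^0)\times(u_i-u_j).$$

**Assumption 2** (Force Field) There is a constant $c_1$ such that the following hold.

1. Each $V_i$ depends only on the differences $X_j-X_i$ with $\{i,j\}\in P$. For $|x-x_0|_\infty\le1/c_1$, it is of class $C^3$, its second and third derivatives are bounded by $c_1$, and its gradient costs at most $c_1$ operations.
2. $|A_{ij}|,|B_{ij}|\le c_1$. These coefficients depend only on the types of the two atoms, and there are at most $c_1$ types.
3. (Area law) For every set $S$ of atoms,
$$\Big|\sum_{i\in S}q_i\Big|\le c_1\,\#\{\text{edges of }P\text{ with exactly one end in }S\}. \tag{13}$$

Condition (13) implies overall neutrality. It holds whenever $|q_i|\le c_1$ and the atoms can be divided into neutral groups of diameter at most $\tau$. Indeed, a group contributes to the left side only if $S$ splits it, and then each of its atoms in $S$ lies on an edge counted on the right.

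From now on, constants may also depend on $c_1$. We quote the following special case of a theorem of Seeger, Smart and Street [17, Theorem 1.1], which builds on the work of Christ and Journé [4].

**Lemma 3** *Let $k\in C^1(R^3)$ have a bounded Fourier transform and satisfy $|k(z)|\le C\|z\|^{-3}$ and $\|\nabla k(z)\|\le C\|z\|^{-4}$. Let $1<p_1,\dots,p_{m+2}\le\infty$ with $\sum_i1/p_i=1$. Then, for bounded functions $a_i$ with compact support,*

$$\Big|\iint k(y-z)\,a_{m+1}(y)\,a_{m+2}(z)\prod_{i=1}^m\int_0^1a_i(ty+(1-t)z)\,dt\;dy\,dz\Big|\le C'\prod_{i=1}^{m+2}\|a_i\|_{L^{p_i}},$$

*where $C'$ depends only on $k$, $m$ and the exponents.*

For $m=0$ we use only $p_1=p_2=2$, which is Plancherel's theorem.

**Theorem 2** (Uniform Hessian Bounds) *Let Assumptions 1 and 2 hold. There are positive constants $\delta_0$, $\Gamma$ and $C_2$, independent of $N$, such that for $|x-x_0|_\infty\le\delta_0$ and all $u,w\in R^{3N}$,*

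$$|u^TH(x)u|\le\Gamma|u|_2^2,\qquad |\nabla^3f(x)[w,u,u]|\le C_2|w|_\infty|u|_2^2. \tag{14}$$

*Proof* Let $W_0$ be the extension of $x-x_0$ from Lemma 1. By (6), we can choose $\delta_0\le1/c_1$ so that $W_0$ has Lipschitz constant at most $1/4$. Then $\Psi(y)=y+W_0(y)$ is a bi-Lipschitz homeomorphism of $R^3$. It translates $B_i$ onto the ball $B_i'$ of radius $1/4$ about $X_i$, and $\|X_i-X_j\|\ge\frac34r_{ij}$.

*The terms other than $f_C$.* The local terms satisfy (14) because $P$ has bounded degree. The restraint is quadratic, and $\|Ju\|\le C|u|_2$.

The $n$th derivative of a van der Waals term is $O(r_{ij}^{-6-n})$. By (5),

$$\|w_i-w_j\|\le Cr_{ij}|w|_\infty,\qquad \|u_i-u_j\|\le Cr_{ij}(G_i+G_j),$$

where $\|G\|\le C|u|_2$. Both estimates in (14) therefore follow for these terms from

$$\sum_{i\ne j}r_{ij}^{-6}(G_i+G_j)^2\le C\|G\|^2.$$

*A bounded polarization.* By (13) and Gale's theorem on flows [7], there are numbers $p_{ij}=-p_{ji}$, supported on $P$, with $|p_{ij}|\le c_1$ and $q_i=\sum_jp_{ij}$. Fix a smooth radial probability density $\eta$ with compact support in $\|y\|<1/4$. Set

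$$\sigma(y)=\sum_iq_i\,\eta(y-X_i),$$

$$\mathcal P(y)=\sum_{\{i,j\}\in P}p_{ij}(X_i-X_j)\int_0^1\eta\big(y-tX_i-(1-t)X_j\big)\,dt.$$

Then $\sigma=-\operatorname{div}\mathcal P$. The terms of $\mathcal P$ have bounded overlap, so $\|\mathcal P\|_{L^\infty}\le C$. Its support lies in a ball $\mathcal O'$ of radius $C\ell$.

*An exact integral representation.* Let $\phi=\eta*\|\cdot\|^{-1}$. This function is smooth, and it equals $\|z\|^{-1}$ for $\|z\|\ge1/4$ by Newton's theorem. Let $(u^1,\dots,u^n)$ be either $(u,u)$ or $(w,u,u)$. Let $U^l$ be the extension of $u^l$ from Lemma 1, composed with $\Psi^{-1}$. Then $U^l=u^l_i$ on $B_i'$, and by (6),

$$\|\nabla U^l\|_{L^2(\mathcal O')}\le C|u^l|_2,\qquad \|\nabla U^l\|_{L^\infty}\le C|u^l|_\infty. \tag{15}$$

We claim that

$$\nabla^nf_C(x)[u^1,\dots,u^n]=\frac12\iint\sigma(y)\sigma(z)\,\nabla^n\phi(y-z)\big[U^1(y)-U^1(z),\dots,U^n(y)-U^n(z)\big]\,dy\,dz. \tag{16}$$

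On $B_i'\times B_i'$ the differences vanish. On $B_i'\times B_j'$ with $i\ne j$, they are the constants $u_i^l-u_j^l$. There $\|y-z\|>1/4$, so $\nabla^n\phi(y-z)$ is harmonic in each variable. By the mean value property, its integral against $\eta(y-X_i)\eta(z-X_j)$ equals $\nabla^n\phi(X_i-X_j)$. Summing over $i$ and $j$ proves (16).

*Reduction to commutators.* Insert $\sigma=-\operatorname{div}\mathcal P$ in (16), and integrate by parts once in $y$ and once in $z$. Each derivative falls either on $\nabla^n\phi$ or on one of the differences. Terms in which both fall on the same difference vanish.

If $m$ differences remain undifferentiated, then $\phi$ carries exactly $m+2$ derivatives. For almost every $(y,z)$, each remaining difference equals

$$U^l(y)-U^l(z)=\Big(\int_0^1\nabla U^l(ty+(1-t)z)\,dt\Big)(y-z).$$

Written in coordinates, (16) thus becomes a sum of boundedly many forms of the type in Lemma 3, with $m\le3$ and

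$$k(z)=z^\beta\partial^\alpha\phi(z),\qquad |\beta|=m,\quad|\alpha|=m+2,$$

for multi-indices $\alpha$ and $\beta$. The functions $a_1,\dots,a_m$ are entries of the gradients $\nabla U^l$. Each of $a_{m+1}$ and $a_{m+2}$ is an entry of $\mathcal P$, multiplied by at most one entry of a gradient. Since $\mathcal O'$ is convex and contains the support of $\mathcal P$, all these functions can be set to zero outside $\mathcal O'$.

The kernels come from a fixed finite list. They are smooth, and they are homogeneous of degree $-3$ for $\|z\|\ge1/4$, so they satisfy the pointwise bounds of Lemma 3. Their Fourier transforms are constant multiples of

$$\partial_\xi^\beta\big(\hat\eta(\xi)\,\xi^\alpha\|\xi\|^{-2}\big).$$

These are bounded, because $\xi^\alpha\|\xi\|^{-2}$ is homogeneous of degree $|\beta|$ and $\hat\eta$ is a Schwartz function.

In every form, the two gradients that come from $u$ occur in two different functions $a_i$. Give these the exponent $2$ and all others the exponent $\infty$. Lemma 3, (15) and the bound on $\mathcal P$ yield (14) for $f_C$. □

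*Remark 2* Overall neutrality cannot replace (13). Take a cubic block of a lattice with charge $+1$ on its left half and $-1$ on its right half. Its energy $f_C$ is of order $N^{5/3}$. Homogeneity gives $x^T\nabla^2f_C(x)x=2f_C(x)$, whereas $|x|_2^2=O(N)$.

The main result now follows.

**Theorem 3** (Size-Independent Minimization) *Let Assumptions 1 and 2 hold. There is a constant $c>0$, depending only on $c_0$, $c_1$ and $\tau$, with the following property. Suppose that $0<\gamma\le1$ and*

$$g(x^*)=0,\qquad H(x^*)\succeq\gamma L,\qquad |x^*-x_0|_\infty\le c\gamma. \tag{17}$$

*Run LT-IHN with $\lambda=c\gamma$ and with $\Gamma$ from Theorem 2.*

*(a) For the sparse matrix $M=\Gamma L$, with $\mu=\Gamma$ and $1-\rho=7\gamma/(8\Gamma)$,*

$$|x_k-x^*|_2\le\Big(1-\frac\gamma{4\Gamma}\Big)^k|x_0-x^*|_2\quad\text{for all }k\ge0.$$

*(b) For $M=H(x_0)$, with $\mu=7\gamma/8$ and $\rho=1/7$,*

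$$\|x_k-x^*\|_M\le2^{-k}\|x_0-x^*\|_M\quad\text{for all }k\ge0.$$

*In both cases, an iteration uses one gradient, one Lipschitz truncation, and $O(\gamma^{-1/2}\log(2/\gamma))$ products with $M$ and solves with $L$.*

*(c) Let $\gamma$ be fixed and $0<\epsilon<1/2$. A randomized implementation of (a) finds, with high probability, a point $x$ with $|x-x^*|_2\le\epsilon$ in $O(N\,\mathrm{polylog}(N/\epsilon))$ arithmetic operations.*

The last condition in (17) holds if every atom of $x_0$ is within $c\gamma/2$ of its place in $x^*$. It also allows smooth deformations that move distant atoms by as much as a constant times $\gamma N^{1/3}$.

*Proof* Choose $c$ so that $C_0c\le\delta_0$ and $2C_0C_2c\le1/8$. Integrating the second bound of (14) along a segment gives

$$-\frac\gamma8L\preceq H(x)-H(x')\preceq\frac\gamma8L\quad\text{for }x,x'\in\mathcal K.$$

Taking $x'=x^*$ and using the first bound of (14), we find that

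$$\frac{7\gamma}8L\preceq H(x)\preceq\Gamma L\quad\text{on }\mathcal K.$$

These two displays imply (2) and (8) for both choices of $M$. Parts (a) and (b) follow from (10). In both cases $\kappa=O(1/\gamma)$, so (3) gives the stated count.

For (c) we use two standard algorithms. Hierarchical summation [10, 11] evaluates the forces from the kernels $\|z\|^{-1}$, $\|z\|^{-6}$ and $\|z\|^{-12}$, for separated points and bounded weights, with error $\epsilon'$ in $O(N\,\mathrm{polylog}(N/\epsilon'))$ operations. It applies at every $x_k$, since $x_k\in\mathcal K$ and there are boundedly many atom types. The solver of Spielman and Teng [18] applies $L^{-1}$ with relative error $\epsilon'$ in the norm $|\cdot|_2$ at the same cost, with high probability.

Connectivity of $P$ gives $\|v\|_{L^{-1}}\le N\|v\|$ for vectors orthogonal to the translations, and we project the computed gradient onto this subspace. For fixed $\gamma$, the inner loop has boundedly many steps. Each step is Lipschitz in $|\cdot|_2$ with a bounded constant, and all inner iterates are within $C\sqrt N$ of $x_0$ in this norm.

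The two approximations therefore change $y_k$ by at most $CN\epsilon'$ in $|\cdot|_2$. They change the true residual $\nabla\varphi_k(y_k)$ by at most $CN\epsilon'$ in $\|\cdot\|_{M^{-1}}$. Since (9) holds for any $y_k$,

$$|e_{k+1}|_2\le\Big(1-\frac\gamma{4\Gamma}\Big)|e_k|_2+CN\epsilon'.$$

Take $\epsilon'$ to be a small multiple of $\epsilon/N$. As $|e_0|_2\le C\sqrt N$, a total of $O(\log(N/\epsilon))$ iterations suffices. Lemma 2 bounds the remaining work. □

*Remark 3* The hypotheses do not force weak charges. Given charges satisfying (13), any $x^*$ close enough to $x_0$ can be made a stable minimum point with $\gamma=1$. Add to the local terms a linear function that cancels $g(x^*)$, together with $K|x-x^*|_2^2$. By Theorem 2, $K$ can be chosen independently of $N$.

The energy of a free molecule is invariant under rotations, so it can be stable only modulo rotations. The restraint in (12) handles this case without changing the structure that is found. For $b\in R^3$, write $b\times x=(b\times X_i)_i$.

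**Corollary 1** (Free Molecules) *Let Assumptions 1 and 2 hold, and let $N$ exceed a suitable constant. Suppose that the energy $f^\circ$ given by (12) with $\omega=0$ is invariant under rotations. Let $x^\circ$ be a stationary point of $f^\circ$ with*

$$u^T\nabla^2f^\circ(x^\circ)u\ge\gamma\min_{b\in R^3}|u-b\times x^\circ|_2^2\quad\text{for all }u, \tag{18}$$

*where $0<\gamma\le1$. There are positive constants $c'$ and $c''$, independent of $N$ and $\gamma$, such that if $|x^\circ-x_0|_\infty\le c'\gamma$, then a rotated copy $x^*$ of $x^\circ$ satisfies (17) for $\omega=1$, with $c''\gamma$ in place of $\gamma$.*

*Proof* Let $z_e=(Dx_0)_e\in R^3$, and let $v$ be a unit vector. For large $N$, a fixed fraction of the atoms lie deeper than $2c_0$ inside $\Omega$. Each such atom $i$ has a neighbor within $c_0$ of $X_i^0+2c_0v$. Hence

$$\sum_e(v^Tz_e)^2\ge N/C. \tag{19}$$

Put $\delta=|x^\circ-x_0|_\infty$. Let the rotation $R$ minimize $|Rx^\circ-x_0|_2$, and set $x^*=Rx^\circ$. The optimality condition for $R$ is $\sum_ez_e\times(Dx^*)_e=0$, that is, $J(x^*-x_0)=0$. Thus $g(x^*)=0$. Moreover,

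$$|(R-I)x_0|_2\le2|x^\circ-x_0|_2\le C\delta\sqrt N.$$

By (19), $\|R-I\|\le C\delta$, and so $|x^*-x_0|_\infty\le C\delta$.

Condition (18) also holds at $x^*$. Given $u$, write $u=u'+b\times x^*$ with the minimizing $b$. By (19),

$$b^TJ(b\times x_0)=N^{-1/2}\sum_e\|b\times z_e\|^2\ge\sqrt N\|b\|^2/C.$$

Replacing $x_0$ by $x^*$ changes the left side by at most $C\delta\sqrt N\|b\|^2$. For small $\delta$, it follows that

$$\sqrt N\|b\|\le C\|J(b\times x^*)\|\le C(\|Ju\|+|u'|_2).$$

Hence $|u|_2\le C(\|Ju\|+|u'|_2)$, and

$$u^TH(x^*)u\ge\gamma|u'|_2^2+\|Ju\|^2\ge c''\gamma|u|_2^2$$

for a constant $c''\le1$. Finally, choose $c'$ so small that $C\delta\le c\,c''\gamma$. □

We close by showing that even Newton's method, with the exact Hessian and exact solves, does not keep its iterates in a maximum-norm neighborhood.

**Proposition 1** *For every $\delta\in(0,1/2]$, there is a sequence of systems with the following properties. Assumptions 1 and 2 and the first two conditions of (17) hold with constants independent of $N$ and $\delta$. Every atom of $x_0$ is within $\delta$ of its place in $x^*$. Yet the Newton iterate $x_1=x_0-H(x_0)^{-1}g(x_0)$ satisfies $|x_1-x^*|_\infty\to\infty$.*

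*Proof* Let $X_i^*=2i$ for $i\in\{-m,\dots,m\}^3$, with no charges, van der Waals terms or restraint. Obtain $x_0$ by adding $(-1)^{i_1+i_2+i_3}\delta/2$ to the first coordinate of $X_i^*$. Assumption 1 holds with $c_0=2$ and $\tau=8$.

Let $D_1$ be the difference operator along nearest-neighbor edges, and let $t_e(x)$ be the first coordinate of $(D_1(x-x^*))_e$. Then $t_e(x_0)=\sigma_e\delta$ with $\sigma_e=\pm1$. Fix a smooth function $\chi$, supported in $[1/2,3/2]$, with $\chi'(1)=1$ and $\chi''(1)=0$. For signs $\zeta_e$, set

$$f(x)=\tfrac12\|D_1(x-x^*)\|^2+\delta^3\sum_e\zeta_e\sigma_e\,\chi\big(\sigma_et_e(x)/\delta\big).$$

The second and third derivatives of each term are uniformly bounded, and $g(x^*)=0$. Also $H(x^*)=H(x_0)=D_1^TD_1\succeq L/C$, because every edge of $P$ can be replaced by a lattice path of bounded length.

Direct calculation gives $t(x_1)=-\delta^2\Pi_m\zeta$, where $\Pi_m$ is the orthogonal projection onto the scalar gradient fields of the block. Let $e_0$ be the edge from the origin in the first direction, and put $\theta^m=\Pi_m1_{e_0}$. Choosing $\zeta$ to match the signs of $\theta^m$ gives

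$$|x_1-x^*|_\infty\ge\delta^2\sum_e|\theta^m_e|.$$

Suppose that these sums stay bounded along a subsequence. A further subsequence converges pointwise to a summable field $\theta$ on $Z^3$. This field has zero circulation around every lattice square and the same divergence as $1_{e_0}$. With $d_a=e^{\mathrm i\xi_a}-1$, its Fourier transform satisfies

$$d_b\hat\theta_a=d_a\hat\theta_b,\qquad \sum_a\bar d_a\hat\theta_a=\bar d_1.$$

Therefore $\hat\theta_1=|d_1|^2/\sum_a|d_a|^2$ for $\xi\ne0$. This has no limit at $\xi=0$, which contradicts the summability of $\theta$. □

The proposition does not assert that Newton's method diverges. It shows that a single step can enter a region about which local hypotheses give no information.

## 5 Conclusion

For compact molecular systems whose charges obey an area law, we have shown that the Hessian, with all Coulomb interactions included, is bounded by a fixed multiple of the cutoff Laplacian and varies uniformly with the maximum strain. Near a uniformly stable minimum point, LT-IHN therefore has a rate and a maximum-norm region of convergence that are both independent of the number of atoms. Its total cost is optimal up to logarithmic factors.

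The result is local, and stability is a hypothesis that we have not verified for any particular protein or force field. Unfolded chains and liquids are outside its intended scope, and systems with a net charge are excluded unless counterions restore (13). The constants have not been optimized, the method needs bounds for them and for $\gamma$, and no numerical experiments are reported. An adaptive choice of the parameters, and an extension to implicit solvent models, remain open.
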